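# Multi-Swap $k$-Means at the Speed of Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beretta, Cohen-Addad, Lattanzi and Parotsidis (NeurIPS 2023) gave a multi-swap local search that finds a $(9+\varepsilon)$-approximation to Euclidean $k$-means in time $\widetilde O(ndk^{O(1/\varepsilon^2)})$. The best published polynomial-time ratio is now $3+\ln 2+\varepsilon$, while the published subquadratic algorithms lose a large constant. We give a $(3+\varepsilon)$-approximation in time $\widetilde O(nd+k^{1.27})$ and a $(9+\varepsilon)$-approximation in time $\widetilde O(nd+k^{1.06})$. More generally, for every $\alpha\ge 13/3$ we obtain ratio $\alpha+\varepsilon$ in time $\widetilde O(nd+k^{1+1/(2\alpha-1)+\varepsilon})$. This is the exponent that data-dependent hashing attains for the closest pair problem, which is a special case of $k$-means.

## 1 Introduction

The Euclidean $k$-means problem asks, for a set $P$ of $n$ points in $\mathbb R^d$, for $k$ centers that minimize the sum of squared distances from the points to their nearest centers. We study how well it can be approximated when $k$ and $d$ are both large, so that even comparing every point with every center is too slow.

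Kanungo et al. [19] showed that multi-swap local search has ratio $9+\varepsilon$. Beretta et al. [6] reached this ratio with $k$-means++ sampling in time $\widetilde O(ndk^{O(1/\varepsilon^2)})$, and asked for a linear dependence on $k$. Methods based on linear programming have lowered the polynomial-time ratio to $6.36$ [1], $5.92$ [9], $4+\varepsilon$ [7, 8] and, most recently, $3+\ln2+\varepsilon\approx3.694$ [2].

A second line of work aims at subquadratic time. Improving on [13], Jiang, Jin, Lou and Lu [18] obtain an $O(c)$-approximation in time $\widetilde O(nd+k^{1+1/c})$. They run a local search of ratio about $86$ on a spanner, and the distortion of the spanner multiplies this ratio. It has thus remained unclear whether a small ratio is compatible with subquadratic time.

**Our Contributions.** We show that it is (Theorem 5). All our solutions have at most $k$ centers.

- We obtain ratio $3+\varepsilon$ in time $\widetilde O(nd+k^{1.27})$. This ratio is below that of [2], and the time is near-linear for $k\le n^{0.79}$.
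- We obtain the ratio $9+\varepsilon$ of [6] in time $\widetilde O(nd+k^{1.06})$. For fixed $\varepsilon$, this is faster than the $\widetilde O(ndk)$ bound asked for there.
- For every $\alpha\ge13/3$ we obtain ratio $\alpha+\varepsilon$ in time $\widetilde O(nd+k^{1+1/(2\alpha-1)+\varepsilon})$. An exponent below $1+1/(2\alpha-1)$ would beat the hashing bound of [4] for approximating the closest-pair distance.

**Additional Related Work.** Our weighted swaps follow [5, 19, 6]. The lower bound of $9$ in [19] concerns a search guided by the cost itself, whereas ours is guided by a potential. Such non-oblivious searches were used for submodular maximization [16] and for $k$-median [10]. Inflating some connection costs by a constant factor also appears in the dual-fitting algorithms [8, 2].

Our search for close pairs adapts the recursion on dense caps and Gaussian filters of [4, 3]. The new feature is that its pivots become centers of the clustering. Our compression step combines sensitivity sampling [14] with an idea from work on stable and consistent clustering [12, 15]: if removing centers is expensive, then all good solutions nearly agree on most centers.

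## 2 Preliminaries

**Notation.** We assume that $k<n$ and that the pairwise distances in $P$ lie in $[1,\Delta]$. For a multiset $S$ with weights $w_p$, let $w(S)$ be its total weight and $\mu(S)$ its weighted mean. We write
$$\mathrm{cost}(S,A)=\sum_{p\in S}w_p\,\mathrm{dist}(p,A)^2,\qquad \mathrm{cost}(S)=\mathrm{cost}(S,\mu(S)).$$
The cost of a partition is the sum of the costs of its parts. Let $\mathrm{OPT}_j(S)$ be the optimum with $j$ centers, and let $\mathrm{OPT}=\mathrm{OPT}_k(P)\ge1/2$.

Throughout, $\alpha\ge3$ is a constant, $\varepsilon$ is a sufficiently small constant, and $s=1/\varepsilon$ is an integer. A *short mean* of $S$ is the average of $s$ points of $S$, with repetitions allowed. The word "polylog" and the notation $\widetilde O$ refer to polynomials in $\log(n\Delta)$ that may depend, also in their degree, on $\alpha$ and $\varepsilon$. The constants in $O(\varepsilon)$ and $O(\sqrt\varepsilon)$ depend only on $\alpha$. We count arithmetic operations on reals.

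The following facts are standard; (c) is from [17].

**Lemma 1.**

- (a) $\mathrm{cost}(S,c)=\mathrm{cost}(S)+w(S)\|c-\mu(S)\|^2$.
- (b) For disjoint $S,S'$, $\ \mathrm{cost}(S\cup S')=\mathrm{cost}(S)+\mathrm{cost}(S')+\frac{w(S)w(S')}{w(S)+w(S')}\|\mu(S)-\mu(S')\|^2$.
- (c) The average $c$ of $s$ independent points drawn from $S$ by weight has $\mathbb E\,\mathrm{cost}(S,c)=(1+\varepsilon)\mathrm{cost}(S)$.
- (d) Among any $s+1$ unit vectors, two have inner product at least $-\varepsilon$.

The cost of a partition is a nonnegative combination of squared pairwise distances. A Johnson–Lindenstrauss projection of $N$ points to dimension $O(\varepsilon^{-2}\log N)$ therefore preserves the cost of every partition up to $1\pm\varepsilon$.

**Lemma 2.**

- (a) In expected time $\widetilde O(nd+k^{1+\varepsilon})$ one can find $k$ points of $P$ whose cost is at most $\mathrm{polylog}\cdot\mathrm{OPT}$ with probability $0.99$.
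- (b) Let $A$ be a set of at most $k$ centers in the convex hull of $P$. In time $\widetilde O(nd)$, with high probability, one can assign $P$ to $A$ at cost at most $\mathrm{polylog}\cdot\mathrm{cost}(P,A)$, and estimate $\mathrm{cost}(P,A)$ up to $1\pm\varepsilon$.

*Proof.* For every constant $\gamma>0$, the algorithm of [11, Section 5] has expected ratio $O_\gamma(\log k)$ and expected time $\widetilde O(nd+kn^\gamma)$. Since $kn^\gamma\le n+k^{1/(1-\gamma)}$, this gives (a).

For (b), project $P\cup A$ to dimension $d'=O(\log n)$. For each power of two $r\in[1/n,2\Delta]$, draw $O(\log n)$ randomly shifted grids of side $4d'r$. Two points at distance at most $r$ share a cell of such a grid with probability at least $1/2$. Each point tries one center from each of its cells and keeps the best, which gives the assignment. To estimate the cost, sample polylog points in proportion to their assigned cost and compute their true cost. The ratio of true to assigned cost lies in $[0,1]$ and has mean at least $1/\mathrm{polylog}$, so a Chernoff bound applies. ∎

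## 3 Multi-Swap Local Search with Hubs

We first treat instances in which each point has few possible partners. A *sparse instance* consists of:

- a multiset $Q$ of $N\le n$ points with weights in $[1,n]$, polylog dimension and diameter $O(\Delta)$;
- neighborhoods $\mathcal N(p)\subseteq Q$ of size at most $D$, where $D\ge2$, such that $p\in\mathcal N(p)$, and $q\in\mathcal N(p)$ if and only if $p\in\mathcal N(q)$;
- a set $B$ of centers that are open for free, called *hubs*, and a designated hub $z_p\in B$ for some of the points;
- a budget $K$ of further centers, called *ordinary*.

A *reference solution* partitions $Q$ into a set $U$ of points with designated hubs and clusters $S_1,\dots,S_\ell$, such that $S_j\subseteq\mathcal N(p)$ for all $p\in S_j$. Its two costs are
$$\mathrm{REF}=\sum_j\mathrm{cost}(S_j),\qquad\mathrm{HUB}=\sum_{p\in U}w_p\|p-z_p\|^2 .$$

**The Algorithm.** We maintain $s$ assignments $\sigma_1,\dots,\sigma_s$. Each $\sigma_i$ maps $Q$ to $B\cup C_i$, where $C_i$ consists of at most $K$ ordinary centers. Centers at the same location count as distinct, and an ordinary center that serves no point is discarded. We minimize
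$$\Phi=\sum_pw_p\Big(\frac1s\sum_ig(p,\sigma_ip)+t\|\bar v_p\|^2\Big),\qquad\bar v_p=\frac1s\sum_iv(p,\sigma_ip).$$
The second term rewards assignments whose errors at $p$ point in different directions. We use two versions.

- **Version I** has $\Gamma=1$ and $t=1/2$. Every center has $g(p,c)=\|c-p\|^2$ and $v(p,c)=c-p$.
- **Version II** has $\Gamma=4/3$ and $t=2/5$. An ordinary center has $g(p,c)=\Gamma\|c-p\|^2$ and $v(p,c)=c-p$. A hub has $g(p,c)=\|c-p\|^2$ and $v(p,c)=0$.

For each $q\in Q$, every short mean of $\mathcal N(q)$ is a *candidate*, and it is *available* to the points of $\mathcal N(q)$. In $\sigma_i$, the hub $z_p$ and the centers $\sigma_iq$ with $q\in\mathcal N(p)$ are also available to $p$. An ordinary center is *small* if it serves at most $D$ points. A step changes one $\sigma_i$ in one of two ways.

- A *switch* moves one point to an available center of $B\cup C_i$.
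- A *swap* opens a set $In$ of candidates and closes a set $Out$ of small centers, where $|In|,|Out|\le s$ and $|C_i|+|In|-|Out|\le K$. Every point to which an element of $In\cup Out$ is available moves to the available center in $(B\cup C_i\cup In)\setminus Out$ that minimizes its term of $\Phi$. Availability refers to the state before the swap. The swap is forbidden if some point has no option.

Initially each $\sigma_i$ sends all of $Q$ to one point of $Q$. While $\Phi>\varepsilon$ and some step lowers $\Phi$ by more than $\varepsilon^2\Phi/N$, we perform such a step. We return the assignment of least true cost. If $K=0$, we simply use the designated hubs.

**Theorem 3.** *Let $(a,a')=(3,\frac54)$ in Version I and $(a,a')=(\frac{13}3,1)$ in Version II. The algorithm runs in time $\widetilde O(N)\cdot D^{O(s^3)}$. Its output costs at most*
$$(1+O(\sqrt\varepsilon))\,(a\cdot\mathrm{REF}+a'\cdot\mathrm{HUB})+\varepsilon$$
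*for every reference solution with $\ell+\lfloor\max(N-K,0)/D\rfloor\le K$.*

### 3.1 Analysis of the Local Search

The running time is proved in the supplementary material. Let $\mathrm{ALG}$ be the average true cost of the final assignments, so that $\mathrm{ALG}\le\Phi\le2\mathrm{ALG}$. We may assume $\Phi>\varepsilon$ and $K\ge1$.

Moving $p$ to $c$ in $\sigma_i$ changes $\Phi$ by $\varepsilon w_p\delta_i(p,c)$, where
$$\delta_i(p,c)=g(p,c)-g(p,\sigma_ip)+2t\langle\bar v_p,u\rangle+\varepsilon t\|u\|^2,\qquad u=v(p,c)-v(p,\sigma_ip).$$
The changes caused by distinct points add up.

For each reference cluster $S$, Lemma 1(c) gives a candidate $o_S$, available to all of $S$, with $\mathrm{cost}(S,o_S)\le(1+\varepsilon)\mathrm{cost}(S)$. Define $H=H_{i,S}$ to be $S$ in Version I. In Version II, let it be the set of points of $S$ that $\sigma_i$ sends to ordinary centers. Put
$$I_i=\sum_S\sum_{p\in S}w_p\delta_i(p,o_S),\qquad R_i=\sum_S\sum_{p,q\in H}\frac{w_pw_q}{w(H)}\delta_i(p,\sigma_iq)+\sum_{p\in U}w_p\delta_i(p,z_p).$$
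Local optimality enters only through the next lemma.

**Lemma 4.** *For every $i$, $\ I_i+(1+\varepsilon)R_i\ge-3\varepsilon\Phi$.*

*Proof of the cost bound in Theorem 3.* Let $\mathbb E$ denote the average over $i$, and let $T=\Phi+\mathrm{REF}+\mathrm{HUB}$. Both $|\delta_i(p,c)|$ and $\|u\|^2$ are $O(\|c-p\|^2+\|\sigma_ip-p\|^2+\|\bar v_p\|^2)$. Moreover,
$$\sum_{p,q\in H}\frac{w_pw_q}{w(H)}\|\sigma_iq-p\|^2\le4\,\mathrm{cost}(S)+2\sum_{q\in H}w_q\|\sigma_iq-q\|^2.$$
After averaging Lemma 4 over $i$, we may therefore drop the factor $1+\varepsilon$ and the terms $\varepsilon t\|u\|^2$, with error $O(\varepsilon)T$. We also have $\sum_Sw(S)\|o_S-\mu(S)\|^2\le\varepsilon\,\mathrm{REF}$. By Cauchy–Schwarz, replacing each $o_S$ by $\mu(S)$ adds an error of $O(\sqrt\varepsilon)T$.

Consider families of vectors indexed by $Q\setminus U$, with inner product $\sum_pw_p\langle x_p,y_p\rangle$. For $p\in S$ let $x_p=p-\mu(S)$ and $v_p=v(p,\sigma_ip)$. Then $\|x\|^2=\mathrm{REF}$ and $\mathbb Ev=\bar v$. Let $J=J_i$ be the orthogonal projection that subtracts the weighted mean on each set $H$ and is zero elsewhere. Split $\mathrm{ALG}=\mathrm{ALG}_U+\mathrm{ALG}'$ into the costs of $U$ and of the other points. We evaluate the three sums in turn.

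First, $\mathbb EI_i$ becomes
$$\Gamma\|x\|^2-\mathrm{ALG}'-(\Gamma-1)\mathbb E\|v\|^2-2t\langle\bar v,x+\bar v\rangle .$$

Second, expanding the squares gives
$$\sum_{p,q\in H}\frac{w_pw_q}{w(H)}\big(\|\sigma_iq-p\|^2-\|\sigma_ip-p\|^2\big)=2\sum_{p\in H}w_p\langle p-\mu(H),\sigma_ip\rangle .$$
On $H$ we have $\sigma_ip=\mu(S)+x_p+v_p$, so the weighted mean of $\sigma_iq-\sigma_ip$ over $q$ is $-(J(x+v))_p$. Hence the first sum in $R_i$ becomes $2\langle\Gamma x-t\bar v,\,J(x+v)\rangle$.

Third, the average of the sum over $U$ is at most
$$\mathrm{HUB}-\mathrm{ALG}_U+2t\sum_{p\in U}w_p\langle\bar v_p,v(p,z_p)-\bar v_p\rangle\le a'\,\mathrm{HUB}-\mathrm{ALG}_U,$$
because $\langle y,y'-y\rangle\le\|y'\|^2/4$.

Together these give $\mathrm{ALG}\le\mathbb EF+a'\,\mathrm{HUB}+O(\sqrt\varepsilon)T$, where
$$F=\Gamma\|x\|^2-(\Gamma-1)\|v\|^2-2t\langle\bar v,x+\bar v\rangle+2\langle\Gamma x-t\bar v,J(x+v)\rangle.$$

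In Version I, $J$ does not depend on $i$ and $Jx=x$. The terms $\langle x,\bar v\rangle$ cancel, leaving
$$\mathbb EF=3\|x\|^2-\|\bar v\|^2-\|J\bar v\|^2\le3\,\mathrm{REF}.$$

In Version II, let $y=J(x-v)+(\mathrm{Id}-J)(3x+v)$. Expanding separately on the range and on the kernel of $J$ gives
$$F+\big\langle\tfrac25\bar v-2x,\ v-\bar v\big\rangle=\tfrac{13}3\|x\|^2-\tfrac13\|y\|^2+\tfrac25\langle\bar v,y\rangle-\tfrac65\|\bar v\|^2\le\tfrac{13}3\|x\|^2 .$$
The added inner product has mean zero, so $\mathbb EF\le\frac{13}3\mathrm{REF}$. In both versions, the claim follows from $\Phi\le2\mathrm{ALG}$. ∎

**Weighted swaps.** It remains to prove Lemma 4.

*Proof of Lemma 4.* Let $\xi=\varepsilon\Phi/N$. Each reference cluster with $H\ne\emptyset$ draws $q\in H$ by weight and is *captured* by $\sigma_iq$. Define the *fallback* $\eta_p$ to be this capturing center for $p\in H$, the hub $z_p$ for $p\in U$, and $\sigma_ip$ for all other points, which are already on hubs. Since no switch is accepted,
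$$w_p\delta_i(p,\eta_p)+\xi\ge0\quad\text{for all }p.\tag{1}$$

We build weighted swaps that open each $o_S$ with total weight $1$ and close each center with total weight at most $1+\varepsilon$. If $|C_i|<K$, we take the swaps $(\{o_S\},\emptyset)$.

Otherwise, at most $\lfloor(N-K)/D\rfloor$ ordinary centers are not small, so at least $\ell$ are small. Call a small center *lonely* if it captures no cluster, and *busy* if it captures more than $s$. For every other small center $c$, capturing $j$ clusters, we form a swap of weight $1$. It opens their $j$ candidates and closes $c$ together with $j-1$ lonely centers used nowhere else.

Let $\ell'$ be the number of clusters not handled in this way. At most $\ell'/(s+1)$ centers are busy. So there are enough lonely centers for these swaps, and $\lambda\ge\ell'/(1+\varepsilon)$ of them are left over. We swap each remaining candidate with each leftover lonely center, with weight $1/\lambda$.

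In any of these swaps, the points of the opened clusters may move to their candidates, and the other points served by $Out$ may move to their fallbacks. These fallbacks stay open, because a closed center captures only clusters opened in the same swap. The swap is not accepted, so by (1),
$$-\xi\le\sum_{S:\,o_S\in In}\ \sum_{p\in S}w_p\delta_i(p,o_S)+\sum_{p:\,\sigma_ip\in Out}\big(w_p\delta_i(p,\eta_p)+\xi\big).$$
The swaps have total weight at most $N$. Summing with weights and using (1) again,
$$-N\xi\le I_i+(1+\varepsilon)\Big(\sum_pw_p\delta_i(p,\eta_p)+N\xi\Big).$$
The last sum over $p$ has expectation $R_i$. ∎

## 4 A Subquadratic $(3+\varepsilon)$-Approximation Algorithm

We now reduce general instances to sparse ones. Set
$$\kappa=\begin{cases}\alpha&\text{if }\alpha\ge13/3,\\ 4\alpha/5&\text{if }3\le\alpha<13/3,\end{cases}\qquad\rho=\frac1{2\kappa-1}.$$
We use Version II in the first case and Version I in the second. In both cases $a\le\alpha=a'\kappa$ and $\kappa\ge12/5$.

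**Theorem 5.** *Fix $\alpha\ge3$ and $\varepsilon>0$. There is a randomized algorithm that, on $n$ points in $\mathbb R^d$ and any $k$, runs in time $\widetilde O(nd+k^{1+\rho+\varepsilon})$ and outputs at most $k$ centers. With high probability their cost is at most $(\alpha+\varepsilon)\mathrm{OPT}$.*

For $\alpha=3$, $13/3$ and $9$, the exponent $\rho$ is $5/19$, $3/23$ and $1/17$. When $k=n-1$, the optimum is half the squared closest-pair distance. By Lemma 2(b), an $\alpha$-approximation then approximates that distance within essentially $c=\sqrt\alpha$. Data-dependent hashing [4] does so with exponent $1+1/(2c^2-1)$, which we match for $\alpha\ge13/3$.

The full proof is in the supplementary material. We outline it here.

**Limitations of approximate distances.** Running local search on approximate distances multiplies the locality gap by the error of the distance oracle. To avoid this product, we arrange that each point pays for essentially only one of the two.

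**Replacing dense regions by hubs.** Each point holds a price $b_p$, at which it may leave its optimal cluster. It then suffices to know the pairs with $\kappa\|p-q\|^2<b_p+b_q$. We find them by hashing directions as seen from a pivot $z$. If $z$ is much nearer than $\sqrt{b_p}$ to many points $p$, we make it a hub and lower their prices. For the remaining points, the pairs we want subtend a small angle at $z$, so hashing finds them. The outcome is a sparse instance with $\kappa\,\mathrm{REF}+\mathrm{HUB}$ at most about $\kappa\,\mathrm{OPT}$. Theorem 3 then gives ratio $a'\kappa=\alpha$.

**Paying for the hubs.** Let $m$ be the number of centers that can be given up at a cost of $\varepsilon\,\mathrm{OPT}$. We first compress the input to $k+\widetilde O(m+1)$ weighted points. We then choose initial prices at which the hubs fit among the $m$ spare centers. If slightly higher prices would create too many hubs, those hubs reveal many cheap merges, which pay for any further centers.

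## Conclusion and Future Directions

Euclidean $k$-means can be approximated within $3+\varepsilon$ in time far below $k^2$, and from ratio $13/3$ onwards at the hashing exponent for closest pair. We leave open whether the exponent $1+1/(2\alpha-1)$ is attainable for $\alpha<13/3$. Our result is theoretical: the hidden polylogarithmic factors have large degree, and we have run no experiments. A practical version would be of interest.

# Supplementary Material

## Proofs from Section 3

*Proof of the running time in Theorem 3.* Initially $\Phi\le\mathrm{poly}(n\Delta)$, so there are $\widetilde O(N)$ steps. We keep the switches in a search tree ordered by gain.

For swaps, fix $i$ and call the candidates and small centers *elements*. Two elements *interact* if they are available to a common point. Each point has $D^{O(s)}$ available elements, and each element is available to at most $D^2$ points. So the interaction graph has degree $D^{O(s)}$. The gain of a swap is the sum of the gains of the connected components of $In\cup Out$, since each point is affected by at most one component.

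For each type $(|In|,|Out|)$, we keep the connected swaps of that type in a search tree ordered by gain, ignoring the budget. There are $ND^{O(s^2)}$ of them, and each meets or interacts with $D^{O(s^2)}$ others. A best swap has at most $2s$ components. A component outside the top $D^{O(s^2)}$ entries of its tree can be exchanged for a top entry that avoids the other components. Hence we find a best swap within the budget by trying $D^{O(s^3)}$ combinations.

A step moves $O(sD^2)$ points. Moving $p$ changes only its own term of $\Phi$, the centers available to $\mathcal N(p)$, and the sizes of two centers. So $D^{O(s^2)}$ entries need updating. ∎

## Proofs from Section 4

Let $m\in\{0,\dots,k-1\}$ be the largest integer with $\mathrm{OPT}_{k-m}(P)\le(1+\varepsilon)\mathrm{OPT}$. Theorem 5 rests on two lemmas.

**Lemma 6.** *Given an integer $0\le h<k$, in expected time $\widetilde O(nd+k^{1+\varepsilon})$ one can compute a number $\Xi\ge0$ and a multiset $Q$ in the convex hull of $P$, with weights in $[1,n]$ and $|Q|\le\min(n,k+\widetilde O(h+1))$. If $h\le m\le2h$, then with probability $0.9$:*

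1. *$\mathrm{OPT}_{k-h}(Q)+\Xi\le(1+O(\varepsilon))\mathrm{OPT}$;*
2. *$\mathrm{cost}(P,A)\le(1+O(\varepsilon))(\mathrm{cost}(Q,A)+\Xi)$ for every set $A$ of at most $k$ short means of $Q$ with $\mathrm{cost}(Q,A)\le2\alpha\mathrm{OPT}$.*

**Lemma 7.** *Let $0\le h<k$. Let $Q$ have $N\le n$ points, with $k<N\le k+\widetilde O(h+1)$, weights in $[1,n]$, diameter $O(\Delta)$ and dimension $d'=O(\varepsilon^{-2}\log N)$. In expected time $\widetilde O(N^{1+\rho+O(\varepsilon)})$ one can find, with probability $0.9$, a partition of $Q$ into at most $k$ parts of cost at most $(\alpha+O(\sqrt\varepsilon))\mathrm{OPT}_{k-h}(Q)+O(\varepsilon)$.*

*Proof of Theorem 5.* We try every $h\in\{0,1,2,4,\dots\}$ below $k$. One of them satisfies $h\le m\le2h$. We compute $Q$ by Lemma 6. If $|Q|\le k$, we partition it into singletons. Otherwise we project it and apply Lemma 7. For each part, back in $\mathbb R^d$, we take the best of $O(\log n)$ random short means. By Lemma 1(c), this loses a factor of at most $1+2\varepsilon$ with high probability.

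For the right $h$, with constant probability, the resulting centers $A$ satisfy
$$\mathrm{cost}(Q,A)+\Xi\le(\alpha+O(\sqrt\varepsilon))(\mathrm{OPT}_{k-h}(Q)+\Xi)+O(\varepsilon)\le(\alpha+O(\sqrt\varepsilon))\mathrm{OPT}.$$
By part 2 of Lemma 6, a bound of the same form holds for $\mathrm{cost}(P,A)$. We stop any run that exceeds $100$ times the bound on its expected time, repeat $O(\log n)$ times, and choose among the outputs with Lemma 2(b). Since $|Q|=\widetilde O(k)$, rescaling $\varepsilon$ gives the theorem. ∎

### Sparsification

Let $Q$ be as in Lemma 7 and let $\zeta=\varepsilon/n$. Fix a polylog integer $L$ and a number $\theta\in[\zeta,\mathrm{poly}(n\Delta)]$. Each point holds a price $b_p$, initially $\theta/w_p$.

- A point $p$ is *active* if $w_pb_p>\zeta$.
- A location $z$ *improves* an active point $p$ if $\|p-z\|^2<(1-\varepsilon)b_p$.
- Two active points are *close* if $\kappa\|p-q\|^2<b_p+b_q$.

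To *create a hub*, we take a location $z$ and at least $L$ points that it improves, and set $z_p=z$ and $b_p=\|p-z\|^2$ for these points. Prices only decrease, so each of the three properties, once lost, never returns.

**Lemma 8.** *In expected time $\widetilde O(N^{1+\rho+O(\varepsilon)})$ one can create hubs and output a list of pairs such that the following holds at the end, with probability $1-1/\mathrm{poly}(n\Delta)$. Every close pair is listed, and every point improves fewer than $L$ of the points close to it.*

*Proof of Lemma 7.* Fix an optimal partition of $Q$ into $k-h$ nonempty parts, and let $O^*$ be its cost. Let $e=N-k+h$. Then $h+1\le e\le\widetilde O(h+1)$, and at most $2e$ points are not singletons of this partition.

**Choosing the prices.** We run Lemma 8 for $\theta=\zeta(1+\varepsilon)^i$, $i=0,1,\dots$, up to the first value $\theta_{\max}>2\kappa\,\mathrm{cost}(Q)+1$. In any run, each price changes at most $\lambda=1+s\ln(\theta_{\max}/\zeta)$ times. We take $L=\lceil1000\lambda se/(h+1)\rceil$, which is polylog.

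The first run has no active point and creates no hub. We keep the run just before the first one that creates more than $h/2$ hubs, or the last run if there is no such run. From now on $\theta$ denotes its parameter.

If $\theta<\theta_{\max}$, we claim that the next run yields $2e$ disjoint pairs, each of cost at most $(1+\varepsilon)^2\theta$. That run has $\beta\ge(h+1)/2$ hubs, so at least $\beta L/\lambda$ points have a designated hub. By Lemma 1(d), any $s+1$ points with the same hub include two with
$$\|p-q\|^2\le(1+\varepsilon)(b_p+b_q)\le(1+\varepsilon)^2\theta\,(1/w_p+1/w_q).$$
Then $\mathrm{cost}(\{p,q\})\le(1+\varepsilon)^2\theta$ by Lemma 1(b). Extracting such pairs greedily gives at least $\beta(L/\lambda-s)/2\ge2e$ of them. We call them *spare pairs*.

**Bounding the degrees.** Return to the run that we kept. We *pin* each point independently with probability $1/L$. A pinned point becomes a hub, serves itself, and leaves $Q$. For each unpinned $p$, let $q$ be the nearest pinned point that was close to $p$, if any. If $\|p-q\|^2<b_p$, we set $z_p=q$ and $b_p=\|p-q\|^2$.

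Let $L'=\lceil L\ln(100N)\rceil$. Each of the following holds with probability at least $0.99$:

- Every point that had at least $L'$ close points has a pinned one among the $L'$ nearest.
- Fewer than $(h+1)/4$ non-singletons of the optimal partition are pinned. This follows from Markov's inequality, as the expected number is at most $2e/L$.

Let $G$ be the graph of close pairs of unpinned points, under the new prices. Consider a neighbor $q$ of $p$. If $b_q\ge b_p$, then $\|p-q\|^2<\frac56b_q$, so $p$ improves $q$. If $b_q<b_p$, then $\|p-q\|^2<b_p$, so $q$ is nearer to $p$ than every pinned point that was close to $p$. Hence $G$ has degree less than $L+L'$; we abort if it does not.

Let $\mathcal N(p)$ be the ball of radius $2s$ around $p$ in $G$, and let $D=(L+L')^{2s}$, which is polylog.

**A reference solution.** Remove the pinned points from the optimal partition. We now *drop* further points while tracking
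$$\Psi=\kappa\sum_S\mathrm{cost}(S)+\sum_{p\text{ dropped}}w_pb_p .$$
Let $x_p$ be the vector from the mean of the original cluster of $p$ to $p$. First drop the inactive points and those with $b_p\le(1+\varepsilon)\kappa\|x_p\|^2$. At this stage $\Psi\le(1+\varepsilon)\kappa O^*+\varepsilon$.

Two remaining points of one cluster that are not adjacent in $G$ satisfy $\|x_p-x_q\|^2>(1+\varepsilon)(\|x_p\|^2+\|x_q\|^2)$. So $x_p$ and $x_q$ are nonzero and their cosine is below $-\varepsilon$. By Lemma 1(d), an independent set inside a cluster has at most $s$ points.

Next, suppose a cluster splits as $S\cup S'$ with no edge between the two sides. Put $\gamma(S)=\sum_{p\in S}w_pb_p-\kappa\,\mathrm{cost}(S)$. Averaging $\kappa\|p-q\|^2\ge b_p+b_q$ by weight over $p\in S$ and $q\in S'$ gives
$$\kappa\|\mu(S)-\mu(S')\|^2\ge\frac{\gamma(S)}{w(S)}+\frac{\gamma(S')}{w(S')}.$$
By Lemma 1(b),
$$\kappa\big(\mathrm{cost}(S\cup S')-\mathrm{cost}(S)-\mathrm{cost}(S')\big)\ge\min(\gamma(S),\gamma(S')).$$
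So one side can be dropped without increasing $\Psi$. We repeat until all clusters are connected. Each then has diameter below $2s$ in $G$, since a shortest path with $2s$ edges inside it would contain $s+1$ independent points.

Let $U$ be the set of dropped points with a designated hub. The other dropped points, say $j^*$ of them, have $w_pb_p=\theta$, and we make them singleton clusters. This is a reference solution with
$$\kappa\,\mathrm{REF}+\mathrm{HUB}+j^*\theta\le(1+\varepsilon)\kappa O^*+\varepsilon.\tag{2}$$
In particular, $j^*=0$ if $\theta=\theta_{\max}$.

**Running the local search.** If $\theta=\theta_{\max}$, we set $j=0$. Otherwise we try $j=0$ and all $j=\lfloor(1+\varepsilon)^i\rfloor\le2N$. One choice has $j^*\le j\le(1+\varepsilon)j^*$. We apply Theorem 3 with budget $K=k+j-|B|$, when this is nonnegative. Here $B$ contains both the created and the pinned hubs.

A pinned singleton adds one hub and removes one cluster. So for the right $j$,
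$$K-\ell>h-\frac h2-\frac{h+1}4=\frac{h-1}4 .$$
The number of unpinned points exceeds $K$ by at most $e$, and $e/D\le(h+1)/4$. The integer $K-\ell-\lfloor e/D\rfloor$ is thus greater than $-1/2$, hence nonnegative, and Theorem 3 applies. Since $a\le a'\kappa$, we obtain a partition of all $N$ points into at most $k+j$ parts, of cost at most
$$(1+O(\sqrt\varepsilon))\,a'(\kappa\,\mathrm{REF}+\mathrm{HUB})+\varepsilon.$$

Suppose it has $k+j'$ parts with $j'>0$. Then at most $2(e-j')$ points are not singletons, so at least $j'$ spare pairs consist of two singletons. Merging $j'$ of these pairs leaves $k$ parts and costs at most $(1+\varepsilon)^3j^*\theta$. The lemma follows from (2) and $a'\kappa=\alpha$, by returning the cheapest partition found. ∎

### Listing the close pairs

*Proof of Lemma 8.* We may assume that $N$ exceeds any given constant, since otherwise we can list all pairs. Set
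$$M=e^{\sqrt{\ln N}},\quad\tau=\sqrt{2\ln M},\quad N_i=NM^{-(1-6\varepsilon)i},\quad\kappa'=(1-\varepsilon)\kappa,\quad\rho'=\frac1{2\kappa'-1}.$$

We process the powers of two $R\in[\zeta/n,2\theta]$ in decreasing order. At scale $R$ we do the following $O(\log(n\Delta))$ times. We draw a randomly shifted grid of side $2d'\sqrt R$. For each nonempty cell, let $X$ be its active points with $b_p\le R$, let $Y\subseteq X$ be those with $b_p>R/2$, and let $z$ be a corner of the cell. We call $\mathrm{Search}(X,Y,z,0)$.

The procedure $\mathrm{Search}(X,Y,z,i)$ maintains $Y\subseteq X$ and $|Y|\le N_i$.

1. If $N_i\le M$ or $Y=\emptyset$, list $X\times Y$ and return.
2. Let $I$ be the set of points of $X$ that $z$ improves. If $|I|\ge L$, create a hub at $z$ for them. Otherwise list $I\times X$ and remove $I$ from $X$ and $Y$. Then remove the inactive points from both sets, and remove from $Y$ the points with $b_p\le R/2$. Now $\|p-z\|^2\ge(1-\varepsilon)b_p>0$ on $X$. Let $u_p=(p-z)/\|p-z\|$.
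3. For each $p\in X$ in turn, consider the *cap* $\{y\in Y:\langle u_p,u_y\rangle\ge\varepsilon\}$. If it is dense, in the sense below, remove it from $Y$. Split it into classes $Y'$ by $\|y-z\|\in[r,2r)$, with $r$ a power of two. For each class call $\mathrm{Search}(X,Y',z+\varepsilon ru_p,i)$.
4. Draw $\lceil M^{1+\rho'+2\varepsilon}\rceil$ standard Gaussian vectors $g$. A point $p$ *passes* $g$ if $\langle g,u_p\rangle\ge\tau$. Let $X_g$ and $Y_g$ be the points of $X$ and $Y$ that pass. Whenever $|Y_g|\le N_{i+1}$, call $\mathrm{Search}(X_g,Y_g,z,i+1)$.

We test density on $O(M\log N)$ random points of $Y$. Except with probability $N^{-3}$, the test accepts a cap of at least $N_i/M$ points and rejects one of fewer than $N_i/(2M)$. If an accepted cap turns out to have fewer than $N_i/(2M)$ points, we abandon the call. So a call removes at most $2M$ caps.

**Running time.** A point $y$ in a class $Y'$ of step 3 has
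$$\|y-z-\varepsilon ru_p\|^2\le\|y-z\|^2-\varepsilon^2r^2\le(1-\varepsilon^2/4)\|y-z\|^2.$$
Squared distances from $Y$ to the pivot start at most $4d'^3R$, and are at least $R/4$ after step 2. So a branch of the recursion contains at most $\beta_3=O(\varepsilon^{-2}\log d')$ calls from step 3, and a cap has $O(\log d')$ classes. A branch also contains at most $\beta_4=\sqrt{\ln N}/(1-6\varepsilon)$ calls from step 4.

A point passes $g$ with probability at most $1/M$. So in one repetition, the expected number of calls whose set $X$ contains a given point is at most
$$2^{\beta_3+\beta_4+1}\cdot O(M\log d')^{\beta_3}\cdot(2M^{\rho'+2\varepsilon})^{\beta_4}\le N^{\rho+O(\varepsilon)}.$$
Apart from its recursive calls, a call takes time $M^{O(1)}\widetilde O(|X|)$. This gives the time bound.

**Correctness.** Consider a pair that is close after the last scale, with $b_p\le b_q$ and $R/2<b_q\le R$. A price above $R$ at the start of scale $R$ is not changed at this or any later scale. So throughout scale $R$ the pair is *eligible*: it is close, $b_p\le R$, and $R/2<b_q\le R$.

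It suffices to show the following for a fixed pair and any history. With probability at least $1/3$, one repetition lists the pair or ends its eligibility.

Since $\|p-q\|^2<R$, the pair lies in one cell with probability at least $1/2$. Now consider a call with $p\in X$ and $q\in Y$, in which the pair stays eligible and all density tests are correct. Steps 1 to 3 either list the pair, pass it to a recursive call, or leave it in $X\times Y$.

In the last case, let $r_p$ and $r_q$ be the distances of the two points from $z$. By step 2, $\|p-q\|^2<(r_p^2+r_q^2)/\kappa'$, so
$$c:=\langle u_p,u_q\rangle=\frac{r_p^2+r_q^2-\|p-q\|^2}{2r_pr_q}\ge1-\frac1{\kappa'}.$$
Put $\gamma=1/(1+c)$, so that $2\gamma\le1+\rho'$. The variables $\langle g,u_p\pm u_q\rangle/2$ are independent Gaussians with variances $(1\pm c)/2$. Both points pass if the first is at least $\tau+1$ and the second is at most $1$ in absolute value. Hence
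$$\Pr[p,q\text{ pass}]\ge e^{-\gamma\tau^2-O(\tau)}\ge M^{-2\gamma-\varepsilon}.$$

All but $2N_i/M$ points $y\in Y$ lie outside the caps of $p$ and $q$. For such $y$, the vector $\gamma(u_p+u_q)+u_y$ has squared norm at most $2\gamma+1+4\varepsilon$. If all three points pass, its inner product with $g$ is at least $(2\gamma+1)\tau$. So $\Pr[p,q,y\text{ pass}]\le M^{-(2\gamma+1-4\varepsilon)}$, and
$$\mathbb E\big[\,|Y_g|\ \big|\ p,q\text{ pass}\big]\le2N_i/M+N_iM^{-1+5\varepsilon}\le N_{i+1}/2.$$

By Markov's inequality, each $g$ passes the pair to a recursive call with probability at least $\frac12M^{-1-\rho'-\varepsilon}$. All the vectors fail with probability at most $e^{-M^\varepsilon/2}$. We follow the first recursive call that receives the pair. The branch has $O(\sqrt{\log N})$ calls, so the pair is lost along it with probability $o(1)$. This proves the bound of $1/3$. A union bound over pairs and scales shows that all close pairs are listed.

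Finally, we go once through the points $p$. If $p$ improves at least $L$ of its listed partners, we create a hub at $p$ for all of those. Prices only decrease, so both conclusions hold afterwards. ∎

### Compressing the input

*Proof of Lemma 6.* Lemma 2 gives an assignment $p\mapsto c(p)$ to a set $C$ of at most $k$ centers, each serving some point. We call its classes *crude clusters*. Let $Z$ be $2\alpha$ times its cost. We condition on $2\alpha\mathrm{OPT}\le Z\le\Lambda\,\mathrm{OPT}$, where $\Lambda$ is a known polylog. Set
$$\eta=\frac\varepsilon\Lambda,\qquad f=\frac{\eta Z}{2h+1},\qquad e_0=\frac{40(2h+1)}{\eta^3}.$$
Below, *few* means $\widetilde O(h+1)$.

**The construction.** A crude cluster $V$ with center $c$ is *cheap* if $\mathrm{cost}(V,c)\le\varepsilon\eta Z/e_0$. This threshold is at most $f/256$, and few clusters are not cheap. The *core* of a cheap cluster is
$$I=\{p\in V:\ |V|\,\|p-c\|^2\le f/128\}.$$
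By Markov's inequality, $|V\setminus I|/|V|\le128\,\mathrm{cost}(V,c)/f\le1/2$.

Let $W$ be the set of points in no core. For $p\in W$ in the crude cluster $V$, let $\pi_p=\|p-c(p)\|^2/Z+1/|V|$. The preceding bounds give $\sum_{p\in W}\pi_p=\widetilde O(h+1)$.

We keep each $p\in W$ independently with probability $\min(1,T\pi_p)$ and weight it by the inverse of this probability, where $T=\widetilde O(h+1)$ is fixed below. This gives a weighted sample of expected size at most $T\sum_p\pi_p$. To make that size $\widetilde O(h+1)$, we scale only the first term of $\pi_p$ by the full factor $T$, and use the following refinement.

Split the points of each non-cheap cluster, and the non-core points of each cheap cluster, as they are, and put $u_p=\|p-c(p)\|^2/Z$ and $u'_p=1/|V|$. The *final* sampling probability is
$$\nu_p=\min\big(1,\ T_0\,((h+1)u_p+u'_p)\big),$$
where $T_0$ is a polylog fixed below. Let $\widehat W$ be the resulting sample, with weights $1/\nu_p$. Its expected size is at most $T_0(h+1+\sum_p\pi_p)=\widetilde O(h+1)$. We give up if its size exceeds $100$ times this bound.

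The multiset $Q$ consists of $\widehat W$ and of the mean $\mu(I)$ of each core, with weight $|I|$. We set $\Xi=\sum_I\mathrm{cost}(I)$.

**A separated solution.** Assume $h\le m\le2h$. There is a set $O$ of between $k-m$ and $k$ centers, with cost at most $2\mathrm{OPT}$ and nearest-center clusters $S_o$, such that
$$|S_o|\,\|o-o'\|^2\ge f\quad\text{for all distinct }o,o'\in O.$$
If $m=k-1$, take the mean of $P$. Otherwise some $k'\in[k-m,k]$ has $\mathrm{OPT}_{k'-1}(P)-\mathrm{OPT}_{k'}(P)>\varepsilon\mathrm{OPT}/(m+1)\ge f$. An optimal solution with $k'$ centers then works, by Lemma 1(a).

Let $B_o$ be the open ball around $o$ of radius $R_o=\sqrt{f/(4|S_o|)}$. These balls are disjoint, and $P\cap B_o\subseteq S_o$. A center of a set $A$ *fits* $o$ if it is the only center of $A$ in $B_o$ and lies within $\eta R_o$ of $o$.

Suppose $|A|\le k$ and $\mathrm{cost}(P,A)\le Z$. Then $\sum_o|S_o|\,\mathrm{dist}(o,A)^2\le4Z$. So at most $u=16Z/(\eta^2f)$ centers $o$ have no center of $A$ within $\eta R_o$. Choosing one such center for every other $o$ leaves at most $m+u$ centers of $A$, each in at most one ball. Therefore
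$$\text{at most $e_0$ centers of $O$ are not fitted, and at most $e_0$ centers of $A$ fit nothing.}\tag3$$

Call a crude cluster $V$ *regular* if it is cheap, its center fits some $o$ as a member of $C$, and
$$\sum_{p\in S_o}\big(\|p-c(p)\|^2+\|p-o\|^2\big)\le f/16 .$$
We then call $o$ regular too. The last condition fails for at most $32Z/f\le e_0$ centers, so all but few centers of $O$ are regular.

For regular $V$, each $p\in S_o\setminus V$ has $\|o-c(p)\|\ge R_o$, which gives $|V|\ge|S_o|/2$. So the radius defining the core is at most $R_o/4$, and the core $I$ lies within $R_o/3$ of $o$. Hence $I\subseteq S_o$, $|I|\ge|S_o|/4$ and $|V|\le2|S_o|$. The last bound shows that the radius defining the core is at least $R_o/8$. Consequently,
$$\|p-o\|+\|p-c(p)\|\ge R_o/8\quad\text{for all }p\in W\text{ and all regular }o.\tag4$$

**Counting solutions.** Let $\mathcal A$ be the family of sets $A$ of at most $k$ short means of $P\cup\{\mu(I)\}_I$ with $\sum_I|I|\,\mathrm{dist}(\mu(I),A)^2\le Z$. It does not depend on the sample, and it contains every set considered in part 2. For $A\in\mathcal A$, the bounds on regular cores give
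$$\sum_{o\text{ regular}}|S_o|\,\mathrm{dist}(o,A)^2\le16Z.$$
Obtain $\tilde A$ from $A$ by moving to $o$ every center within $\eta R_o$ of a regular $o$. Then $\tilde A$ consists of all but few centers of $O$, together with few short means. So there are only $\exp(\widetilde O(h+1))$ sets $\tilde A$.

Considering separately whether a point lies in the ball of its moved center, we get $\mathrm{cost}(P,\tilde A)\le2\,\mathrm{cost}(P,A)+\mathrm{cost}(P,O)\le4\,\mathrm{cost}(P,A)$. By (4), for $p\in W$,
$$\big|\mathrm{dist}(p,A)^2-\mathrm{dist}(p,\tilde A)^2\big|\le O(\eta)\big(\mathrm{dist}(p,\tilde A)^2+\|p-c(p)\|^2\big).\tag5$$

**Accuracy of the sample.** Let $A^*$ be optimal for $P$ with $k-h$ centers. We claim that with probability $0.97$, for $A'=A^*$ and for all $A'=\tilde A$ at once,
$$|\mathrm{cost}(\widehat W,A')-\mathrm{cost}(W,A')|\le O(\varepsilon)\,\mathrm{cost}(P,A').\tag6$$

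We use two events that do not involve $A'$. By Markov's inequality, the weighted sum of $\|p-c(p)\|^2$ over $\widehat W$ is at most $100Z$ with probability $0.99$. Since $\nu_p\ge\min(1,T_0/|V|)$, a Chernoff bound shows that with high probability every crude cluster has
$$\big|w(\widehat W\cap V)-|W\cap V|\big|\le\eta|V|.$$

Fix $A'$. Write $r_p=\|p-c(p)\|$ and $d_V=\mathrm{dist}(c,A')$, where $c$ is the center of $V$. Then $\sum_V|V|d_V^2\le2Z+2\,\mathrm{cost}(P,A')\le4\Lambda\,\mathrm{cost}(P,A')$. For $p\in V$ decompose
$$\mathrm{dist}(p,A')^2=d_V^2+y_p,\qquad|y_p|\le r_p^2+2r_pd_V .$$
There are three contributions to the error.

- The terms $d_V^2$ contribute at most $\eta\sum_V|V|d_V^2=O(\varepsilon)\,\mathrm{cost}(P,A')$, by the second event.
- The terms $y_p$ with $r_p\le\eta d_V$ have $|y_p|\le3\eta d_V^2$. By the same event, their totals over $W$ and over $\widehat W$ are both $O(\varepsilon)\,\mathrm{cost}(P,A')$ in absolute value.
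- The other terms have $|y_p|\le3r_p^2/\eta$. Their absolute values sum to at most $3Z/\eta$, and $|y_p|/\nu_p\le3Z/(\eta T_0(h+1))$ whenever $\nu_p<1$. By Bernstein's inequality, their error exceeds $\eta Z\le\varepsilon\,\mathrm{OPT}$ with probability at most $2\exp(-\Omega(\eta^4T_0(h+1)))$.

For a large enough polylog $T_0$, a union bound over the $\exp(\widetilde O(h+1))$ sets $A'$ proves (6).

**Proof of part 1.** Suppose $V$ is regular and a center of $A^*$ fits its $o$. That center serves the whole core, so by Lemma 1(a),
$$|I|\,\mathrm{dist}(\mu(I),A^*)^2+\mathrm{cost}(I)\le\mathrm{cost}(I,A^*).$$
For any other core, the left side is at most $(1+\varepsilon)\mathrm{cost}(I,A^*)+(2+1/\varepsilon)\mathrm{cost}(I)$. By (3), applied to $C$ and to $A^*$, there are at most $3e_0$ such cores. Each has $\mathrm{cost}(I)\le\varepsilon^2\mathrm{OPT}/e_0$. Summing and using (6), we get $\mathrm{cost}(Q,A^*)+\Xi\le(1+O(\varepsilon))\mathrm{OPT}$.

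**Proof of part 2.** Let $A\in\mathcal A$. Apply (5) on $W$ and on $\widehat W$, and apply (6) to $\tilde A$. Since $\eta Z\le\varepsilon\,\mathrm{OPT}$, this gives
$$\mathrm{cost}(W,A)\le\mathrm{cost}(\widehat W,A)+O(\varepsilon)\,\mathrm{cost}(P,A).$$
By Lemma 1(a), every core has $\mathrm{cost}(I,A)\le|I|\,\mathrm{dist}(\mu(I),A)^2+\mathrm{cost}(I)$. Adding these inequalities yields $\mathrm{cost}(P,A)\le\mathrm{cost}(Q,A)+\Xi+O(\varepsilon)\,\mathrm{cost}(P,A)$, as required. ∎
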